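\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{microtype}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Unary Regular Cover Problem is\\ NP-intermediate under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The regular cover problem asks whether an explicitly listed finite language is contained in the language of an acyclic regular grammar with at most $k$ productions. Hetzl and Shadman proved it NP-complete over two letters. We determine its complexity over one letter. For words of length at most $n$, it can be solved in time $n^{O(\log n)}$ and in time $2^{O(k^2)}n^{O(1)}$. Under the Exponential Time Hypothesis (ETH), both exponents are optimal up to constant factors, and the problem is neither in P nor NP-complete. We also approximate the smallest unary cover in polynomial time, within a factor logarithmic in the optimum. In contrast, generating a unary language exactly with at most $k$ productions is NP-complete. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds an exact grammar, even a context-free one, whose number of productions is polynomial in the optimum.
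\end{abstract}

\section{Introduction}

Bucher, Maurer, Culik and Wotschke~\cite{BMCW81} proposed to measure a finite language $L$ by the least number of productions of a grammar $G$ with $L(G)=L$. This measure reappeared in proof theory, where the quantifier instances of a proof with $\Pi_1$-cuts are described by a totally rigid acyclic tree grammar (TRATG)~\cite{H12}. A small grammar for the terms of a cut-free proof can be turned into a proof with cuts that has few quantifier inferences~\cite{HLRW14}. For this purpose it is enough that $G$ \emph{covers} $L$, that is, $L\subseteq L(G)$. Covers have therefore been studied both algorithmically~\cite{EEH17,EEH18} and as a complexity measure~\cite{EH18,HW19}.

Hetzl and Shadman~\cite{HS26} recently confirmed the conjecture of~\cite{EEH18} that finding a smallest acyclic regular cover is NP-complete. Their theorem holds over every alphabet with at least two letters, which leaves the unary case. In proof theory this is the case of numerals: a TRATG over one constant and one unary function symbol is just a unary acyclic regular grammar. The motivating example of exponential compression by cuts in~\cite[Section~2]{HLRW14} is of this kind. The reduction of~\cite{HS26} identifies the role of a production by the letters or markers occurring in it. Over one letter, a production has only a length.

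In this paper we determine the complexity of the unary case. Languages are always given as lists of words, and $n$ bounds their lengths. The problem can be solved in time $n^{O(\log n)}$, and in time $2^{O(k^2)}n^{O(1)}$ where $k$ is the number of productions allowed. Our main result, Theorem~\ref{thm.main}, is that under ETH neither $n^{o(\log n)}$ nor $2^{o(k^2)}n^{O(1)}$ is possible. So under ETH the problem is NP-intermediate, like the problems of limited nondeterminism studied in~\cite{PY96}. We then show that a unary cover within a factor logarithmic in the optimum, and hence within $O(\log\log n)$, can be found in polynomial time (Theorem~\ref{thm.approx}).

Finally, we show that these algorithms depend on the passage from equality to covering. The original problem, with $L(G)=L$, is NP-complete over one letter. Unless $\mathrm{P}=\mathrm{NP}$, it cannot be approximated within any polynomial in the optimum, nor within $|L|^{1/4-\eps}$, and the same holds for context-free grammars (Theorem~\ref{thm.exact}). We do not know whether the exponent $1/4$ is optimal, or whether unary covers can be approximated within a constant factor.

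The closest earlier problem is the generating set problem, which asks for few numbers whose subset sums contain a given set. Collins, Kempe, Saia and Young~\cite{CKSY07} proved it NP-complete for numbers in binary notation. Our proof also determines its complexity in unary notation under ETH (Corollary~\ref{cor.gen}). Inapproximability results for exact grammars are due to Gruber, Holzer and Wolfsteiner~\cite{GHW18}. They use several letters, and their input is a grammar, which can be exponentially shorter than a list. Pitt and Warmuth~\cite{PW93} exclude every polynomial in the optimum for regular grammars consistent with positive and negative examples over two letters. C\^ampeanu's hardness result for nondeterministic cover automata~\cite{C14} uses one letter, but its input is an automaton and its notion of cover is different.

\section{Preliminaries}

We identify the word $a^i$ with $i\in\Nat=\{0,1,\dots\}$. A unary language is then a subset of $\Nat$, and concatenation is the sum $A+B=\{i+j\mid i\in A,\ j\in B\}$. For a finite language $L$ we put $n=\max(L\cup\{2\})$. The length of the list of words of $L$ is polynomially related to $n$. Logarithms are to base $2$ unless written $\ln$, and $[s]=\{1,\dots,s\}$. For a tuple $x$ of numbers and a set $P$ of indices, we write $x_P=\sum_{j\in P}x_j$. All graphs are simple.

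\begin{definition}[Unary Regular Grammar]
A \emph{unary regular grammar} $G$ has a start symbol and finitely many productions of the forms $B\to a^xC$ and $B\to a^x$, where $B,C$ are nonterminals. We call $x\in\Nat$ the \emph{weight} of the production and write $|G|$ for the number of productions. The grammar is \emph{acyclic} if the arcs $(B,C)$ given by the productions $B\to a^xC$ form no directed cycle.
\end{definition}

\begin{definition}[Unary Regular Cover Problem]
For a finite $L\subseteq\Nat$, let $g(L)$ be the least $|G|$ over all acyclic unary regular grammars with $L\subseteq L(G)$. The problem is to decide, given the words of $L$ and a number $k$, whether $g(L)\le k$.
\end{definition}

\begin{definition}
A tuple $x=(x_1,\dots,x_p)$ of real numbers \emph{$\delta$-generates} a set $A$ if for every $w\in A$ there is a $P\subseteq[p]$ with $|w-x_P|\le\delta$. For $\delta=0$ we say that $x$ \emph{generates} $A$.
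\end{definition}

We will use the following standard Sidon set twice. For $N\ge1$ and $0\le v<N$, let
\[
\sigma_N(v)=v+2Nv^2<2N^3.
\]
Dividing $\sigma_N(u)+\sigma_N(v)$ by $2N$ gives remainder $u+v$ and quotient $u^2+v^2$. Hence
\begin{equation}\label{eq.sidon}
\sigma_N(u)+\sigma_N(v)\ \text{ determines the multiset }\{u,v\}.
\end{equation}

By the sparsification lemma~\cite{IPZ01}, ETH is equivalent to the following statement: there is a $\gamma>0$ such that satisfiability of 3-CNF formulas with $t$ clauses cannot be decided in time $O(2^{\gamma t})$.

\section{The Complexity of the Unary Regular Cover Problem}

\subsection{Grammar construction}

Covers and generating tuples have the same size up to a factor of two.

\begin{lemma}\label{lem.basic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $G$ is an acyclic unary regular grammar, then the tuple of its weights generates $L(G)$, and $|L(G)|\le3^{|G|/3}$.
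\item If a tuple of $p\ge1$ natural numbers generates $L$, then one can construct a cover of $L$ with at most $2p$ productions. In particular, $g(L)\le2\lceil\log(n+1)\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), a derivation rewrites each nonterminal at most once, which gives the first claim. It also shows that every word is determined by choosing one production for each nonterminal that has any. If these nonterminals have $p_1,p_2,\dots$ productions, there are $\prod_ip_i$ choices. Now use $j\le3^{j/3}$, which holds for all positive integers $j$.

For (ii), take $B_i\to B_{i+1}\mid a^{x_i}B_{i+1}$ for $i\in[p]$, with start symbol $B_1$ and with $B_{p+1}$ read as the empty word. The last claim follows by taking powers of two.
\end{proof}

A reduction cannot afford this factor of two. We avoid it by adding short words which make the bound in Lemma~\ref{lem.basic}(i) tight. The productions for these words may also occur in derivations of long words, which is why we allow an error $\delta$.

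\begin{lemma}\label{lem.transfer}
Let $A\subseteq\Nat$ be finite, let $r\ge1$, and put
\[
M=28r\cdot3^r,\qquad L=\{0,\dots,3^r-1\}\cup\{Mw\mid w\in A\}.
\]
\begin{enumerate}[label=(\roman*)]
\item If a tuple of $r$ natural numbers generates $A$, then $g(L)\le4r$.
\item If $g(L)\le4r$, then a tuple of at most $r$ nonnegative reals $\frac17$-generates $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $(x_1,\dots,x_r)$ generate $A$. Take the productions
\[
B_i\to a^{y}B_{i+1}\qquad\bigl(i\in[r],\ y\in\{0,\ 3^{i-1},\ 2\cdot3^{i-1},\ Mx_i\}\bigr),
\]
where $B_{r+1}$ is the empty word. The first three weights give all numbers below $3^r$. The first and the last give $Mw$ for all $w\in A$.

For (ii), let $G$ cover $L$ with $|G|\le4r$. Call a production \emph{light} if its weight is less than $3^r$, and \emph{heavy} otherwise. The light productions alone derive $0,\dots,3^r-1$. By Lemma~\ref{lem.basic}(i) there are at least $3r$ of them, so at most $r$ productions are heavy. The light weights add up to at most $4r\cdot3^r=M/7$. Hence the heavy weights, divided by $M$, $\frac17$-generate $A$.
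\end{proof}

The next lemma says that binary notation remains unique in the presence of small errors.

\begin{lemma}\label{lem.binary}
Let $s\ge1$ and $(s+1)\delta<1$. If a tuple $x$ of at most $s$ reals $\delta$-generates $\{0,\dots,2^s-1\}$, then it has exactly $s$ entries, and they can be ordered so that $|x_j-2^{j-1}|\le\delta$ for all $j$.
\end{lemma}

\begin{proof}
Since $\delta<\frac12$, distinct integers need distinct sets of indices. So $x$ has $s$ entries, and there is a bijection $c$ from the subsets of $[s]$ to $\{0,\dots,2^s-1\}$ with $|x_P-c(P)|\le\delta$. Put $c_j=c(\{j\})$. The integers $c(P)$ and $\sum_{j\in P}c_j$ differ by at most $(s+1)\delta<1$, so they are equal.

Order the entries so that $c_1\le\dots\le c_s$, and assume inductively that $c_i=2^{i-1}$ for $i<j$. The subsets of $[j-1]$ then have exactly the values below $2^{j-1}$. Injectivity gives $c_j\ge2^{j-1}$. The set with value $2^{j-1}$ contains an index $i\ge j$, so $c_j\le c_i\le2^{j-1}$.
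\end{proof}

\subsection{Upper bound}

We guess derivations and solve for the weights. The same scheme is used for flow decomposition by Kloster et al.~\cite{K18}.

\begin{lemma}\label{lem.upper}
The unary regular cover problem can be solved in time $2^{O(k^2)}n^{O(1)}$ and in time $n^{O(\log n)}$.
\end{lemma}

\begin{proof}
Assume $L\neq\emptyset$. After deleting useless symbols, a grammar with $p\le k$ productions has at most $k$ nonterminals. We try all $(k+1)^{O(k)}$ acyclic grammars of this size with unknown weights $x_1,\dots,x_p$. In each of them, we identify a complete derivation with the set $P\subseteq[p]$ of its productions.

We search recursively, starting from the empty system $\mathcal E$ of linear equations.
\begin{enumerate}
\item If $\mathcal E$ has no rational solution, the branch fails.
\item Otherwise, suppose there is a $w\in L$ such that $\mathcal E$ implies, over $\mathbb Q$, none of the equations $x_P=w$ with $P$ a derivation. Fix one such $w$ and continue with $\mathcal E\cup\{x_P=w\}$ for every derivation $P$.
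\item If there is no such $w$, accept if $\mathcal E$ has a solution in $\Nat^p$.
\end{enumerate}
A solution in step 3 gives a cover of $L$. Conversely, the weights of any cover satisfy $\mathcal E$ along some branch, and that branch accepts.

Step 2 strictly shrinks the affine solution space. So the search has depth at most $k+1$ and degree at most $2^k$. Step 3 is an integer program in $p$ variables, which takes time $p^{O(p)}$ times a polynomial in its length~\cite{K87}. This proves the first bound. The second follows, because by Lemma~\ref{lem.basic}(ii) we can accept at once if $k\ge2\lceil\log(n+1)\rceil$.
\end{proof}

\subsection{Reduction}

Let $H=(V,E)$ be a graph with $V=\{0,\dots,\nu-1\}$, and let $s,\nu\ge2$. We will express that $H$ has a clique of size $s$. Write $\sigma=\sigma_\nu$ and put
\[
Z_1=\{\sigma(v)\mid v\in V\},\qquad Z_2=\{\sigma(u)+\sigma(v)\mid\{u,v\}\in E\}.
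\]
Let $q=2^m$ be the least power of two with $q\ge2s\nu^3$, and put
\[
r=m+1+s,\qquad T=10r^2q,\qquad T_j=2^{j-1}T\quad(j\in[s]).
\]
As usual, $T_P=\sum_{j\in P}T_j$. The subset sums of the $m+1$ numbers $1,2,4,\dots,2^{m-1},q+1$ are distinct and form the set
\[
K=\{0,\dots,2q\}\setminus\{q\}.
\]
We will force the remaining $s$ generators to have the form $T_j+y_j$. Generating $T_P+q+z$ then requires $q+z-y_P\in K$. Since $q$ is missing from $K$, this forbids $y_P=z$.

\begin{definition}
The set $A_{H,s}$ consists of the following numbers:
\begin{enumerate}[label=(\alph*)]
\item the elements of $K$;
\item $T_P+q-1$, for every $P\subseteq[s]$;
\item $T_j+2q$, for every $j\in[s]$;
\item $T_P+q+z$, for every $P\subseteq[s]$ with $|P|\in\{1,2\}$ and every $z\in\{0,\dots,q-1\}\setminus Z_{|P|}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem.complete}
If $H$ has a clique of size $s$, then a tuple of $r$ distinct positive integers generates $A_{H,s}$.
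\end{lemma}

\begin{proof}
Let $v_1,\dots,v_s$ be a clique and put $y_j=\sigma(v_j)$. Then $0\le y_P<q$ for all $P\subseteq[s]$. Take the numbers
\[
1,\,2,\,4,\,\dots,\,2^{m-1},\quad q+1,\quad T_1+y_1,\,\dots,\,T_s+y_s.
\]
They generate $K$, and they generate $T_P+u$ whenever $u-y_P\in K$. In (b) this difference lies in $[0,q-1]$, and in (c) it lies in $[q+1,2q]$. In (d) it lies in $[1,2q-1]$, and it is different from $q$ because $y_P\in Z_{|P|}$ and $z\notin Z_{|P|}$.
\end{proof}

\begin{lemma}\label{lem.sound}
If a tuple of at most $r$ nonnegative reals $\frac17$-generates $A_{H,s}$, then $H$ has a clique of size $s$.
\end{lemma}

\begin{proof}
Put $\delta=\frac17$. Call an entry of the tuple \emph{small} if it is at most $2q+\delta$, and \emph{large} otherwise. By nonnegativity, the small entries $\delta$-generate $K$. Since $|K|=2^{m+1}$ and $\delta<\frac12$, at least $m+1$ entries are small. So at most $s$ are large.

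The small entries add up to at most $r(2q+1)$. By (b), every $T_P$ is therefore within $q+r(2q+1)\le4rq$ of a subset sum of the large entries. So the large entries, divided by $T$, $\delta'$-generate $\{0,\dots,2^s-1\}$ with $\delta'=4rq/T=2/(5r)$. As $(s+1)\delta'<1$, Lemma~\ref{lem.binary} shows that there are exactly $s$ large entries and that they can be written as
\[
T_j+y_j\qquad\text{with }|y_j|\le4rq\quad(j\in[s]).
\]
Consequently exactly $m+1$ entries are small. All their $2^{m+1}$ subsets are needed for $K$, so every subset sum of small entries is within $\delta$ of an element of $K$.

Consider a number $T_P+u$ listed in (b), (c) or (d), so that $0\le u\le2q$. It is within $\delta$ of $T_Q+y_Q+\xi$ for some $Q\subseteq[s]$ and some subset sum $\xi\in[0,2q+\delta]$ of small entries. Then
\[
|T_P-T_Q|\le4r^2q+2q+2\delta<T,
\]
which forces $Q=P$. Hence
\begin{equation}\label{eq.near}
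u-y_P\ \text{ is within $2\delta$ of an element of $K$.}
\end{equation}
Applied to (b) with $P=\{j\}$, this shows that $y_j$ is within $2\delta$ of an integer $z_j$. If $|P|\le2$, then by~\eqref{eq.near} the integer $u-z_P$ is within $6\delta<1$ of an element of $K$. Therefore
\begin{equation}\label{eq.in}
u-z_P\in K\qquad\text{for all numbers $T_P+u$ in (b)--(d) with $|P|\le2$.}
\end{equation}

We now read off the clique from~\eqref{eq.in}. By (b) we have $z_j\le q-1$, and by (c) we have $z_j\ge0$. If $z_j\notin Z_1$, then (d) with $P=\{j\}$ and $z=z_j$ gives $q\in K$, which is false. So $z_j=\sigma(v_j)$ for a vertex $v_j$. For $i\ne j$ we have $0\le z_i+z_j<q$, and the same argument with $P=\{i,j\}$ gives $z_i+z_j\in Z_2$. By~\eqref{eq.sidon}, the vertices $v_i$ and $v_j$ are distinct and adjacent.
\end{proof}

\begin{lemma}\label{lem.clique}
Given a graph $H$ with $\nu\ge2$ vertices and $s\ge2$, one can compute in time $2^{O(s)}\nu^{O(1)}$ a unary language $L$ and a number $k$ such that $k$ and $\log n$ are $O(s+\log\nu)$, and $H$ has a clique of size $s$ if and only if $g(L)\le k$.
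\end{lemma}

\begin{proof}
Let $L$ be obtained from $A_{H,s}$ and $r$ as in Lemma~\ref{lem.transfer}, and put $k=4r$. We have $r=O(s+\log\nu)$ and $n\le M(2^sT+2q)=2^{O(r)}$, and the words of $L$ can be listed in time $2^{O(r)}$. The left-to-right direction follows from Lemmas~\ref{lem.complete} and~\ref{lem.transfer}(i). The right-to-left direction follows from Lemmas~\ref{lem.transfer}(ii) and~\ref{lem.sound}.
\end{proof}

\begin{theorem}\label{thm.main}
The unary regular cover problem is in NP and can be solved in time $n^{O(\log n)}$ and in time $2^{O(k^2)}n^{O(1)}$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item Under ETH there is a $c>0$ such that it cannot be solved in time $O(2^{ck^2}n^{c\log n})$. In particular, it cannot be solved in time $n^{o(\log n)}$ or $2^{o(k^2)}n^{O(1)}$.
\item Under ETH it is neither in P nor NP-complete.
\item If it is in P, then $\mathrm{FPT}=\mathrm{W}[1]$.
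\end{enumerate}
\end{theorem}

\begin{proof}
Membership in NP is shown in~\cite{EEH18}, and the time bounds are Lemma~\ref{lem.upper}.

For (i), take a 3-CNF formula with $t\ge2$ clauses. Put $s=\lceil\sqrt t\,\rceil$ and divide the clauses into $s$ groups of at most $s$ clauses. A vertex of $H$ is a group together with a satisfying assignment of the variables occurring in that group. Two vertices are adjacent if their groups differ and their assignments agree on common variables. Add two isolated vertices. Then $2\le\nu\le s8^s+2$, and $H$ has a clique of size $s$ if and only if the formula is satisfiable.

Lemma~\ref{lem.clique} gives, in time $2^{O(\sqrt t)}$, an equivalent instance $(L,k)$ with $k\le C\sqrt t$ and $\log n\le C\sqrt t$, where $C$ is an absolute constant. An algorithm as in (i) would decide it in time $O(2^{2cC^2t})$. For $c=\gamma/(2C^2)$ this contradicts ETH.

For (ii), the problem is not in P by (i). If it were NP-hard, Lemma~\ref{lem.upper} would decide satisfiability in time $2^{O(\log^2t)}$, again contradicting ETH.

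For (iii), a polynomial-time algorithm together with Lemma~\ref{lem.clique} would solve the clique problem in time $2^{O(s)}\nu^{O(1)}$. That problem is W[1]-complete with parameter $s$~\cite{DF95}.
\end{proof}

\begin{corollary}\label{cor.gen}
Whether a given set $A\subseteq[n]$ is generated by at most $k$ distinct positive integers can be decided in time $n^{O(\log n)}$. Under ETH it cannot be decided in time $n^{o(\log n)}$ or $2^{o(k^2)}n^{O(1)}$.
\end{corollary}

\begin{proof}
Powers of two show that $\lceil\log(n+1)\rceil$ numbers always suffice, so exhaustive search gives the upper bound. By Lemmas~\ref{lem.complete} and~\ref{lem.sound}, the proof of Theorem~\ref{thm.main}(i) applies to the instance $(A_{H,s}\setminus\{0\},r)$.
\end{proof}

\section{Approximation of Unary Regular Covers}

We first represent $L$ by sums and differences of a few of its elements, and then remove the differences. The first step is the classical counting argument for sets with distinct subset sums, see~\cite{LY11}. Throughout this section, $L$ contains a positive number, $k=g(L)$, and $x_1,\dots,x_k$ are the weights of an optimal cover. These weights are used only in the analysis.

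\begin{lemma}\label{lem.dissociated}
One can compute in polynomial time a set $D\subseteq L\setminus\{0\}$ of size $O(k\log(k+1))$ such that every $w\in L$ can be written as
\begin{equation}\label{eq.signed}
w=\sum_{d\in D,\ d\le w}\eps_d\,d\qquad\text{with }\eps_d\in\{-1,0,1\}.
\end{equation}
\end{lemma}

\begin{proof}
Start with $D=\emptyset$ and go through $L$ in increasing order. Add $w$ to $D$ if it does not yet have the form~\eqref{eq.signed}. All signed sums lie between $-n^2$ and $n^2$, so this can be tested by dynamic programming.

The subsets of $D$ have distinct sums. Otherwise the largest element of the symmetric difference of two subsets with equal sums would not have been added. By Lemma~\ref{lem.basic}(i), each of these sums is a linear combination of $x_1,\dots,x_k$ with coefficients in $\{0,\dots,|D|\}$. Hence $2^{|D|}\le(|D|+1)^k$, which gives the bound.
\end{proof}

\begin{theorem}\label{thm.approx}
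Given the words of a finite unary language $L$, one can compute in polynomial time an acyclic regular cover of $L$ with $O\bigl(g(L)\log(g(L)+1)\bigr)$ productions.
\end{theorem}

\begin{proof}
The case $L\subseteq\{0\}$ is trivial. Otherwise take $D$ from Lemma~\ref{lem.dissociated}, and put $t=|D|\ge1$ and
\[
e(d)=\max\{0,\lfloor\log(d/t)\rfloor\}\qquad(d\in D).
\]
Then $2^{e(d)}\le d<2t\cdot2^{e(d)}$. Let $\rho(d)$ and $\rho(-d)$ be the least nonnegative residues of $d$ and $-d$ modulo $2^{e(d)}$. Both are at most $d/t$, since they vanish if $e(d)=0$ and $2^{e(d)}\le d/t$ otherwise. Division with remainder turns~\eqref{eq.signed} into
\[
w=b+\sum_{\eps_d\ne0}\rho(\eps_dd),\qquad b=\sum_{d\in D}c_d2^{e(d)},
\]
with integers $|c_d|\le2t$. Only elements $d\le w$ occur in~\eqref{eq.signed}, so the residues add up to at most $w$. Thus $0\le b\le n$. We take all $2t$ residues as generators. It remains to generate the numbers $b$.

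Let $\lambda$ be the least integer with $2^\lambda>2t^2$, and put
\[
J=\{0\}\cup\bigcup_{d\in D}\{e(d),\dots,e(d)+\lambda\}.
\]
Let $j\in\Nat\setminus J$. The terms of $b$ with $e(d)>j$ are divisible by $2^{j+1}$. All other terms have $e(d)\le j-\lambda-1$, so their sum has absolute value at most $2t^2\cdot2^{j-\lambda-1}<2^{j-1}$. Hence $b\bmod2^{j+1}$ is less than $2^{j-1}$ or greater than $3\cdot2^{j-1}$. In both cases the binary digits of $b$ at positions $j$ and $j-1$ agree.

Cut $\{0,\dots,\lfloor\log n\rfloor\}$ into intervals by starting a new one at each element of $J$. The digits of $b$ are constant on each interval $I$. So $b$ is a subset sum of the at most $|J|$ numbers $\sum_{j\in I}2^j$, which do not depend on $w$. Lemma~\ref{lem.basic}(ii) now gives a cover with at most $2(2t+|J|)$ productions.

Finally we bound $|J|$. Every $d\in D$ is a subset sum of $x_1,\dots,x_k$, and its largest summand $x_i$ satisfies $0<x_i\le d\le kx_i$. Thus
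\[
\log x_i-\log(2t)<e(d)\le\log x_i+\log k.
\]
So $J\setminus\{0\}$ lies in at most $k$ intervals of length $\log(2t)+\log k+\lambda=O(\log(k+1))$. Therefore $|J|=O(k\log(k+1))$.
\end{proof}

\section{Inapproximability of Exact Unary Grammars}

In this section we require $L(G)=L$ and reduce from graph colouring. Comparing tuples of vertices at their first difference comes from the use of lexicographic graph products for biclique covers by Chalermsook, Heydrich, Holm and Karrenbauer~\cite{CHHK14}. Balanced decompositions and Sidon sets are standard tools for monotone circuits~\cite{JS82,J16}. The difficulty here is that a unary grammar can produce the parts of a word in any order and grouping. We therefore place a comparison between every two parts.

\subsection{Unary encoding}

Fix $h\ge2$ and a linear order on the $R=\binom h2$ two-element subsets of $[h]$, which we call \emph{pairs}. Let $H=(V,E)$ be a graph with $\nu\ge2$ vertices and chromatic number $\chi$.

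\begin{definition}
A \emph{table} is a family $u=(u_{ij})$ of vertices, indexed by $i,j\in[h]$ with $i\ne j$. Its $i$-th \emph{row} is $u_i=(u_{ij})_{j\ne i}$. It is \emph{symmetric} if $u_{ij}=u_{ji}$ for all pairs. It is \emph{admissible} if it is symmetric or if, at the first pair $\{i,j\}$ with $u_{ij}\ne u_{ji}$, these two vertices are not adjacent.
\end{definition}

Identify the $N=\nu^{h-1}$ possible rows with $0,\dots,N-1$. The \emph{code} of a table $u$ is
\[
\sum_{i\in[h]}\sigma_N(u_i)\,(4N^3)^{i-1}.
\]
Distinct tables have distinct codes, so we may speak of the rows of a code. Let $L_H$ be the set of codes of admissible tables. Then $|L_H|\le\nu^{h^2}$, and for fixed $h$ its words can be listed in time polynomial in $\nu$.

\begin{lemma}\label{lem.exact_upper}
There is an acyclic regular grammar $G$ with $L(G)=L_H$ and
\[
|G|\le(1+R\nu^2)\,\chi^R\,h\,\nu^{h-1}.
\]
\end{lemma}

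\begin{proof}
A \emph{box} is a set of tables obtained by choosing each row independently from a prescribed set. The codes of a box are generated by a chain of $h$ nonterminals, the $i$-th of which chooses the $i$-th summand. This takes at most $hN$ productions. A union of boxes is generated by identifying the start symbols of their chains.

Fix a proper colouring with $\chi$ colours. We use two kinds of boxes. For the first kind, choose a colour for every pair $\{i,j\}$ and require $u_{ij}$ and $u_{ji}$ to have that colour. For the second kind, choose a pair and fix two distinct nonadjacent vertices as its entries. Choose colours as before for the earlier pairs, and leave the later pairs unrestricted.

There are at most $(1+R\nu^2)\chi^R$ such boxes, and every admissible table lies in one of them. Conversely, all their tables are admissible, because vertices of the same colour are not adjacent.
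\end{proof}

We say that a function \emph{depends} on an argument if changing only that argument can change its value.

\begin{lemma}\label{lem.rows}
Let $A_0,\dots,A_t\subseteq\Nat$ be nonempty with $A_0+\dots+A_t\subseteq L_H$. Then each row of $w_0+\dots+w_t$, as a function on $A_0\times\dots\times A_t$, depends on at most one argument.
\end{lemma}

\begin{proof}
Suppose a row depends on some argument. Write the row as $f(x,y)$, where $x$ is that argument and $y$ is the sum of the others. Adding two codes causes no carries in base $4N^3$. So the identity $(x+y)+(x'+y')=(x+y')+(x'+y)$ and~\eqref{eq.sidon} give the equality of multisets
\[
\{f(x,y),\,f(x',y')\}=\{f(x,y'),\,f(x',y)\}.
\]
Fix $y$ such that $f(\cdot,y)$ is not constant. For any $x$, choose $x'$ with $f(x',y)\ne f(x,y)$. The equality then forces $f(x,y')=f(x,y)$ for every $y'$. So the row depends on no other argument.
\end{proof}

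\begin{lemma}\label{lem.exact_lower}
Let $\mu$ be a probability distribution on $V$ under which every independent set has probability at most $\theta\le1$. Then every context-free grammar $G$ with $L(G)=L_H$ has at least $\theta^{-h^2/4}$ productions.
\end{lemma}

\begin{proof}
Delete all useless symbols, and let $S$ be the start symbol. For a nonterminal $X$, put
\[
L_X=\{i\mid X\Rightarrow^*a^i\},\qquad C_X=\{i+j\mid S\Rightarrow^*a^iXa^j\}.
\]
These sets are nonempty and $C_X+L_X\subseteq L_H$. Let $W(X)\subseteq[h]$ be the set of indices of the rows which, on $C_X\times L_X$, depend on the second argument. Call $X$ \emph{wide} if $|W(X)|>h/2$. The start symbol is wide, because every table with all entries equal is admissible. Call a production \emph{critical} if its left-hand side is wide and no nonterminal on its right-hand side is wide. Every derivation tree uses a critical production, namely at a lowest wide node.

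Choose a symmetric table at random by drawing one vertex from $\mu$ for each pair, independently. Its code belongs to $L_H$. So it suffices to show that, for any fixed critical production, this code has a derivation using that production with probability at most $\theta^{h^2/4}$.

Let the production have left-hand side $X$, and let its right-hand side consist of $\ell$ letters and nonterminal occurrences $Y_1,\dots,Y_t$, where $t\ge0$. Every word with a derivation using it lies in
\[
U=(C_X+\{\ell\})+L_{Y_1}+\dots+L_{Y_t}\subseteq L_H.
\]
For $0\le j\le t$, let $I_j$ be the set of indices of the rows that depend on the $j$-th argument of this sum. By Lemma~\ref{lem.rows} these sets are disjoint. For $j\ge1$ we have $I_j\subseteq W(Y_j)$, since the sum of the other arguments lies in $C_{Y_j}$. A row with index in $I_0$ depends on the first argument on $C_X\times L_X$, so $I_0\cap W(X)=\emptyset$ by Lemma~\ref{lem.rows}. Thus $|I_j|\le h/2$ for all $j$.

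The remaining rows are constant on $U$. The nonempty sets $I_j$, together with a singleton for each remaining index, partition $[h]$ into classes of size at most $h/2$. Call a pair \emph{split} if its indices lie in different classes. Every index belongs to at least $h/2$ split pairs, so the number $p$ of split pairs is at least $h^2/4$.

Let $u,u'$ be symmetric tables with codes in $U$ that differ at some split pair. Let $\{i,j\}$ be the first such pair, and let $I$ be the class of $i$. Form the table $v$ that has the rows of $u$ on $I$ and the rows of $u'$ elsewhere. Its code lies in $U$: if $I$ belongs to an argument of the sum, take that argument from $u$ and all others from $u'$, and otherwise $v=u'$. So $v$ is admissible. It can be asymmetric only at split pairs where $u$ and $u'$ differ, and
\[
v_{ij}=u_{ij}\ne u'_{ij}=v_{ji}.
\]
Hence $\{i,j\}$ is its first asymmetric pair, and $u_{ij}$ is not adjacent to $u'_{ij}$.

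Let $Z\subseteq V^p$ consist of the restrictions to the split pairs of the symmetric tables with codes in $U$. We have shown that any two distinct members of $Z$ are nonadjacent at the first coordinate where they differ. Every set with this property satisfies $\mu^p(Z)\le\theta^p$. This follows by induction on $p$: the first coordinates form an independent set, and for each of them the set of continuations has the same property. As $\theta^p\le\theta^{h^2/4}$, the proof is complete.
\end{proof}

\subsection{Reduction}

We use two known results. First, for every $0<\eta<\frac12$ it is NP-hard to distinguish graphs on $\nu$ vertices with $\chi\le\nu^\eta$ from those with $\chi\ge\nu^{1-\eta}$. This is the theorem of Feige and Kilian~\cite{FK98}, as derandomized by Zuckerman~\cite{Z07}. Second, the fractional chromatic number is at least $\chi/(1+\ln\nu)$~\cite{L75}. By linear programming duality, there is therefore a distribution on $V$ under which every independent set has probability at most $(1+\ln\nu)/\chi$.

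\begin{theorem}\label{thm.exact}
Let $c\ge1$ and $0<\eps<\frac14$. Given the words of a finite unary language $L$ and a number $k$, it is NP-hard to distinguish the following cases:
\begin{enumerate}[label=(\roman*)]
\item $L=L(G)$ for an acyclic regular grammar $G$ with at most $k$ productions.
\item Every context-free grammar $G$ with $L(G)=L$ has more than $k^c\,|L|^{1/4-\eps}$ productions.
\end{enumerate}
In particular, deciding whether (i) holds is NP-complete.
\end{theorem}

\begin{proof}
Choose $h\ge2$ with $\eps h^2\ge c(h+2)+1$ and put $\eta=1/h^2$. Map a graph $H$ to $L=L_H$ and $k=\nu^{h+2}$. This takes polynomial time. We may assume that $\nu$ exceeds a sufficiently large constant depending on $h$, since smaller graphs can be coloured optimally by exhaustive search.

Suppose $\chi\le\nu^\eta$. Then $\chi^R\le\nu^{1/2}$, and Lemma~\ref{lem.exact_upper} gives a grammar with at most
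\[
(1+R\nu^2)\,h\,\nu^{h-1/2}\le k
\]
productions. So (i) holds.

Suppose $\chi\ge\nu^{1-\eta}$. Then $(1+\ln\nu)/\chi\le\nu^{2\eta-1}$. By Lemma~\ref{lem.exact_lower}, every context-free grammar for $L$ has at least
\[
\nu^{(1-2\eta)h^2/4}=\nu^{h^2/4-1/2}
\]
productions. On the other hand,
\[
k^c\,|L|^{1/4-\eps}\le\nu^{c(h+2)+h^2/4-\eps h^2}\le\nu^{h^2/4-1}.
\]
So (ii) holds.

It remains to show that deciding (i) is in NP. If $k\ge|L|$, the answer is yes. Otherwise guess an acyclic regular grammar with at most $k$ productions, each of weight at most $n$. Its language is a subset of $\{0,\dots,kn\}$, so it can be computed by dynamic programming and compared with $L$.
\end{proof}

\end{document}
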